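\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{paralist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{observation}[definition]{Observation}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\hd}{HD}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bi}{\mathbf{i}}

\title{Approximation Rates for Halfspace Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Halfspace depth is a multivariate substitute for ranks and quantiles. We ask how accurately the depth function of a distribution on $\R^d$ can be reproduced, in the uniform norm, by that of $n$ weighted points. Discrepancy theory gives the rate $n^{-1/2-1/(2d)}$, and this exponent is optimal if the mass of every halfspace must be approximated. We prove that it is also the exact worst-case rate for depth. For an open dense set of smooth positive densities, however, the optimal rate is $n^{-1+o(1)}$ in every dimension, essentially the same as on the line. In the plane, this rate holds for every smooth density whose maximal depth is less than $1/2$. Smoothness alone does not suffice: for the normal distribution in dimension $d\geq4$, the error is at least $n^{-2/3-1/d-o(1)}$.
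\end{abstract}
\maketitle

\section{Introduction}
A data depth function orders the points of $\R^d$ from the center of a distribution outward, and so provides ranks, quantiles, and a median for multivariate data. The best known example is halfspace depth, which goes back to Hodges \cite{Hodges} and Tukey \cite{Tukey}; see \cite{NSW} for a survey.

To compute or store a depth function, one usually replaces the distribution, or a large data set, by a small number of points. We study the error that this replacement must cause. Throughout, $d\geq2$ is fixed, and halfspaces are closed unless we say otherwise.

\begin{definition}
Let $P$ be a finite measure on $\R^d$. The {\em halfspace depth} of $q\in\R^d$ is
$$
\hd(q;P)=\inf\{P(H):H\text{ is a halfspace containing }q\}.
$$
For a probability measure $P$, the {\em $n$-point depth error} is
$$
E_n(P)=\inf_Q\sup_{q\in\R^d}|\hd(q;P)-\hd(q;Q)|,
$$
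where $Q$ ranges over all probability measures supported on at most $n$ points.
\end{definition}

The depth of a random sample converges uniformly \cite{DonohoGasko}, with error $O(n^{-1/2})$ in probability. Burr and Fabrizio \cite{BurrFabrizio} set out to use the geometry of halfspace depth to improve on the estimates that follow from general theory, and they obtained smaller error probabilities for random samples. Their proof, like the other uniform estimates for point sets known to us, passes through the inequality
\begin{equation}\label{eq:basic}
\sup_q|\hd(q;P)-\hd(q;Q)|\leq\|P-Q\|_{\mathcal H}:=\sup_H|P(H)-Q(H)|.
\end{equation}
With well-chosen points, the right side can be made $O(n^{-\gamma})$, where
$$
\gamma=\frac12+\frac1{2d},
$$
and this exponent cannot be increased \cite{Matousek95,Alexander}. We show that the left side can typically be made far smaller. Call $P$ {\em smooth} if it has a density in the Schwartz class. Let $\mathcal P$ be the set of smooth distributions with everywhere positive density, with the Schwartz topology, and write $\alpha^*=\max_q\hd(q;P)$.

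\begin{theorem}\label{thm:smooth}
Let $d\geq2$.
\begin{enumerate}
\item For all $P$ in an open dense subset of $\mathcal P$,
$$
\frac1{2n}\leq E_n(P)\leq n^{-1+o(1)}.
$$
\item If $d=2$, the same bounds hold for every smooth $P$ with $\alpha^*<1/2$.
\item For every smooth $P$ and every $0<\alpha<\alpha^*$, there are $n$ points whose depth differs from $\hd(q;P)$ by at most $n^{-1+o(1)}$, uniformly on $\{q:\hd(q;P)\leq\alpha\}$.
\end{enumerate}
In (2) and (3), the points can be given equal weights.
\end{theorem}

The open dense set is described in Definition \ref{def:nondegenerate}. For its members, accuracy $\eps$ requires only $\eps^{-1-o(1)}$ points, whereas the previous bound was $O(\eps^{-2d/(d+1)})$. The $o(1)$ terms depend on $P$, and on $\alpha$ in (3). Our second result shows that no improvement on the previous bound holds uniformly over all distributions.

\begin{theorem}\label{thm:worst}
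There are constants $c_d,C_d>0$ such that, for all $n$,
$$
c_dn^{-\gamma}\leq\sup_PE_n(P)\leq C_dn^{-\gamma}.
$$
The supremum may be taken over all probability measures or over all finite data sets.
\end{theorem}

One might expect the normal distribution to be the easiest case. In fact, it shows that part (1) of Theorem \ref{thm:smooth} does not extend to all of $\mathcal P$.

\begin{theorem}\label{thm:normal}
Let $P$ be a normal distribution on $\R^d$ with nonsingular covariance, and let $n\geq2$.
\begin{enumerate}
\item If $d\geq4$, then $E_n(P)\geq c_d\,n^{-2/3-1/d}(\log n)^{-3/2}$.
\item If $d=2$, then $E_n(P)\leq C(\log n/n)^{4/5}$, with equal weights.
\end{enumerate}
\end{theorem}

Since $\gamma=3/4$ in the plane, part (2) also lies beyond the reach of Inequality (\ref{eq:basic}). Section \ref{sec:background} contains the facts that we need about medians and reviews earlier estimates. Section \ref{sec:tools} collects tools from numerical integration and discrete geometry. We prove Theorems \ref{thm:smooth} and \ref{thm:worst} in Section \ref{sec:main}, treat the normal distribution in Section \ref{sec:examples}, and list open questions in Section \ref{sec:conclusion}.

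\section{Background on Halfspace Depth and its Approximation}\label{sec:background}
We first identify the halfspaces that matter for depth and define the open dense set of Theorem \ref{thm:smooth}. We then recall what follows from approximating all halfspaces.

\subsection{Minimizing Halfspaces and the Median}

\begin{notation}
For $u\in S^{d-1}$ and $t\in\R$, let $H_{u,t}=\{x:\ip ux\geq t\}$. For smooth $P$, let $g_q(u)=P(H_{u,\ip uq})$, so that $\hd(q;P)=\min_ug_q(u)$, and let $U_q$ be the set of minimizers. A {\em median} is a point of depth $\alpha^*$. We write $\|\nu\|$ for the total mass of a measure $\nu$. The letters $c$ and $C$ denote positive constants that may change from line to line.
\end{notation}

If $P$ has Schwartz density $f$ and $T$ is a rotation with $Te_1=u$, then $g_q(u)=\int_{x_1\geq0}f(q+Tx)\,dx$. Hence $g_q(u)$ is smooth in $(q,u)$, and $g_q\in C^2(S^{d-1})$ depends continuously on $(f,q)$.

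Our starting point is that halfspaces of large mass can be ignored.

\begin{observation}\label{obs:relevant}
Let $P$ have a density, and let $0<\alpha<1$. Suppose that $|Q(H)-P(H)|\leq\eps$ whenever $P(H)\leq\alpha$. Then $|\hd(q;Q)-\hd(q;P)|\leq\eps$ whenever $\hd(q;P)\leq\alpha$.
\end{observation}
\begin{proof}
A minimizing halfspace for $P$ gives $\hd(q;Q)\leq\hd(q;P)+\eps$. Conversely, a halfspace of $P$-mass greater than $\alpha$ contains one of $P$-mass exactly $\alpha$. Thus every $H\ni q$ satisfies $Q(H)\geq\min\{P(H),\alpha\}-\eps\geq\hd(q;P)-\eps$.
\end{proof}

The next lemma combines two classical facts, the ray basis theorem \cite{RousseeuwRuts} and Dupin's centroid property (see \cite{NSW}).

\begin{lemma}\label{lem:median}
Let $P\in\mathcal P$. A point $q$ is a median if and only if $0\in\conv U_q$. The median is unique.
\end{lemma}
\begin{proof}
If $0\in\conv U_q$, then the minimizing halfspaces at $q$ cover $\R^d$, so no point is deeper than $q$. Otherwise, some $v$ satisfies $\ip uv<0$ on a neighborhood of $U_q$. For small $\tau>0$, we have $g_{q+\tau v}>g_q$ on this neighborhood and $g_{q+\tau v}>\hd(q;P)$ outside it. Hence $q+\tau v$ is deeper than $q$.

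Let $q$ and $q'$ be medians, and let $H$ be a minimizing halfspace at their midpoint. Since $P(H)\leq\alpha^*$ and $f>0$, neither point is interior to $H$. Therefore both lie on $\partial H$, and $H$ is minimizing for both. The gradient of $g_q$ at the normal of $H$ is $\int_{\partial H}(x-q)f(x)\,dx$, so $q$ is the centroid of $f$ on $\partial H$. The same holds for $q'$.
\end{proof}

\begin{definition}\label{def:nondegenerate}
Let $P\in\mathcal P$ have median $o$, and let $U=U_o$. We call $P$ {\em nondegenerate} if $U$ is finite, the Hessian of $g_o$ is positive definite at each point of $U$, and every proper subset of $U$ is linearly independent.
\end{definition}

In this case we write $U=\{u_0,\dots,u_k\}$. By Lemma \ref{lem:median}, a combination of the $u_j$ with positive coefficients vanishes, so they positively span a subspace $W$ of dimension $k$. It can happen that $k<d$. Jiao and Zhu \cite{JiaoZhu} give examples among convex bodies by prescribing a perturbation of $g_o$, and the next proof uses a similar device.

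\begin{proposition}\label{prop:generic}
The nondegenerate distributions form an open dense subset of $\mathcal P$.
\end{proposition}
\begin{proof}
Let $P'\to P$, with $P$ nondegenerate. The depth functions converge uniformly, so the medians converge, and $g'_{o'}\to g_o$ in $C^2$. Eventually, all minimizers of $g'_{o'}$ lie near $U$, at most one lies near each $u_j$, and their Hessians are positive definite. Any $k$ or fewer of them are then linearly independent. This proves openness.

For density, assume $o=0$. The hemispherical transform, which sends $h$ to $u\mapsto\int_{\ip uv\geq0}h(v)\,dv$, is a bijection of the space of smooth odd functions on $S^{d-1}$ \cite{Rubin}. Multiplying by a radial bump supported away from the origin, we find for each smooth odd $p$ a smooth compactly supported $f_1$ with $\int_{H_{u,0}}f_1=p(u)$ and $\int f_1=0$. For small $\tau>0$, the density $f+\tau f_1$ belongs to $\mathcal P$, and it changes $g_0$ to $g_0+\tau p$.

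If $\alpha^*=1/2$, then $g_0\equiv1/2$. Let $p$ be the restriction to the sphere of $-\operatorname{Re}(x_1+ix_2)^3$. Its minimizers are the three cube roots of unity in the $(x_1,x_2)$-plane, and their Hessians are positive definite.

If $\alpha^*<1/2$, then the compact sets $U$ and $-U$ are disjoint. Choose a minimal $U'\subseteq U$ with $0\in\conv U'$. It is the vertex set of a simplex with $0$ in its relative interior, so its proper subsets are linearly independent. Let $p$ be odd and equal to $\prod_{v\in U'}|u-v|^2$ near $U$. For small $\tau$, the minimizers of $g_0+\tau p$ are exactly the points of $U'$, and their Hessians are positive definite.

In both cases, Lemma \ref{lem:median} shows that $0$ remains the median.
\end{proof}

\subsection{Prior Approximation Estimates}
The standard small summaries for depth are the $\eps$-approximations for halfspaces; see \cite{BCEG} for their use on data streams. Their optimal size follows from Matou\v{s}ek's discrepancy bound by repeated halving.

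\begin{proposition}[\cite{Matousek95}; see also \cite{MatousekBook}]\label{prop:matousek}
For every probability measure $P$ on $\R^d$, there is a probability measure $Q$ on at most $n$ points with $\|P-Q\|_{\mathcal H}\leq C_dn^{-\gamma}$.
\end{proposition}

With Inequality (\ref{eq:basic}), this gives the upper bound in Theorem \ref{thm:worst}. The optimality of $\gamma$ for halfspaces is due to Alexander \cite{Alexander}. We record the usual Fourier argument (compare \cite{Montgomery}) to confirm that this barrier applies to every distribution in Theorem \ref{thm:smooth}.

\begin{observation}\label{obs:barrier}
If $P$ is smooth and $Q$ is a probability measure on at most $n$ points, then $\|P-Q\|_{\mathcal H}\geq n^{-\gamma-o(1)}$.
\end{observation}
\begin{proof}
Let $\eps=\|P-Q\|_{\mathcal H}$, which is at least $1/(2n)$ and may be assumed small. Restrict both measures to a cube of side $R=n^{o(1)}$ that carries all but $1/n$ of $P$, and rescale $Q$ so that the masses agree. Their difference $\mu$ is $O(\eps)$ on halfspaces. For any $K\geq1$, Plancherel's theorem gives
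\begin{multline*}
CR\eps^2\geq\iint\mu(H_{u,t})^2\,dt\,du=c\int\frac{|\hat\mu(\xi)|^2}{|\xi|^{d+1}}\,d\xi\geq\frac c{K^{d+1}}\int|\hat\mu(\xi)|^2e^{-|\xi|^2/K^2}d\xi\\
=\frac cK\iint e^{-K^2|x-y|^2/4}\,d\mu(x)\,d\mu(y)\geq\frac cK\left(\frac1{4n}-\frac C{K^d}\right).
\end{multline*}
Take $K^d$ to be a large multiple of $n$.
\end{proof}

For depth itself, we know of no earlier lower bound that goes beyond the following elementary one.

\begin{observation}\label{obs:trivial}
If $P$ has a density, then $E_n(P)\geq1/(2n)$.
\end{observation}
\begin{proof}
Let $x$ be an atom of $Q$ of mass at least $1/n$, and let $H_{u,\ip ux}$ be a minimizing halfspace for $Q$ at $x$. Then $\hd(x+\tau u;Q)\leq\hd(x;Q)-1/n$ for every $\tau>0$, while $\hd(\cdot;P)$ is continuous.
\end{proof}

Several related results concern other notions of approximation. Brunel \cite{Brunel} treats the depth regions of random samples. The papers \cite{NDM,BLO} reduce the number of directions rather than the number of points. Beck and Chen \cite{BeckChen} obtain a rate close to $1/n$ for halfplanes in the $L^1$ sense, but an average bound does not control a minimum over directions.

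\section{Additional Tools}\label{sec:tools}
The first two tools are used to construct point sets, and the third is used to count them.

\subsection{Slicing and Rounding}
Integrating across a jump produces a smooth function of the remaining variables. In numerical integration, this is known as preintegration \cite{GKLS}. We need a version that keeps track of scales.

\begin{lemma}\label{lem:slice}
Let $0<h\leq1$, $\lambda\geq1/h$, and $K\geq1$. Let $f(z,y)\geq0$ be smooth on $\R^p\times\R^l$ and supported in $\{|z|\leq Ch,\ |y|\leq C\}$, with $|\partial_z^\beta\partial_y^{\beta'}f|\leq C_{\beta,\beta'}\lambda^{|\beta|}$. Put $\tau=1/(\lambda K)$ and
$$
\nu=\tau^p\sum_{z\in\tau\mathbb Z^p}\delta_z\otimes f(z,y)\,dy.
$$
Then $\nu$ is supported on $O((h\lambda K)^p)$ parallel $l$-flats, and $\|\nu\|=O(h^p)$. Moreover, for every $s$,
$$
\Bigl|\nu(H)-\int_Hf\Bigr|=O(K^{-s})
$$
if $H$ is the whole space, or if $H=\{\ip az+\ip by\geq r\}$ with $b\neq0$ and $|a|\leq C\lambda|b|$. The implied constants depend only on $s$, $p$, $l$, and the constants in the hypotheses.
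\end{lemma}
\begin{proof}
The first two claims follow by counting lattice points. Let $F(z)=\int1_H(z,y)f(z,y)\,dy$. The constant vector field $V_i=\partial_{z_i}-a_i|b|^{-2}\ip b{\nabla_y}$ is tangent to $\partial H$, so $\partial_{z_i}F=\int1_HV_if\,dy$. For the whole space, use $V_i=\partial_{z_i}$. Iterating gives $|\partial^\beta F|=O(\lambda^{|\beta|})$, and hence $|\hat F(\xi)|=O((\lambda/|\xi|)^s)$. By Poisson summation, the error is at most $\sum_{j\in\mathbb Z^p\setminus\{0\}}|\hat F(2\pi j/\tau)|$, which is $O(K^{-s})$ for $s>p$.
\end{proof}

\begin{observation}\label{obs:round}
Let $\nu$ be a finite atomless measure on $N$ lines, and let $w>0$. There is a sum of at most $\|\nu\|/w$ atoms of mass $w$ that differs from $\nu$ by at most $Nw$ on every halfspace and on the whole space.
\end{observation}
\begin{proof}
On each line, place an atom at a point where the distribution function equals $jw$, for each $j\geq1$ with $jw$ less than the mass of the line. The error on any ray, and on the full line, is at most $w$.
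\end{proof}

\subsection{Projective Charts}\label{sec:charts}
To handle unbounded supports, we identify $x\in\R^d$ with the ray through $(1,x)\in\R^{d+1}$. Then $\R^d$ becomes an open hemisphere of the sphere $S^d$ of all rays, and $H_{u,t}$ is the trace of $\{\xi:\ip a\xi\geq0\}$ for $a=(-t,u)$. Every affine hyperplane of $\R^{d+1}$ that misses the origin gives a {\em chart} of $S^d$. In a chart, each such set is a halfspace, the empty set, or everything.

A Schwartz density vanishes to infinite order at the equator. Extended by zero, it becomes a smooth density on the compact manifold $S^d$. We may therefore apply Lemma \ref{lem:slice} and Observation \ref{obs:round} in any chart. Each atom produced there has positive mass on both sides along its line. It thus lies in the open hemisphere and is a point of $\R^d$.

\subsection{Covering Numbers}
Let $\mathcal G$ be a finite family of open halfspaces. We regard a measure $Q$ as the vector $(Q(G))_{G\in\mathcal G}$ and use the norm $\|Q\|_{\mathcal G}=(|\mathcal G|^{-1}\sum_GQ(G)^2)^{1/2}$. Any $m$ halfspaces divide $\R^d$ into $O(m^d)$ classes. Haussler's packing lemma (\cite{Haussler}, in the form of \cite[Lemma 5.14]{MatousekBook}) therefore states that the vectors $\delta_x$ have a $\rho$-net of size at most $C_d\rho^{-2d}$ for $0<\rho\leq1$. The following is a sparse version of the estimate of Ball and Pajor for convex hulls \cite{BallPajor}.

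\begin{lemma}\label{lem:entropy}
For $0<\theta<1/2$, the probability measures on at most $n$ points can be covered by $\exp(C_dn\log^2(1/\theta))$ balls of radius $\theta n^{-\gamma}$ in the norm $\|\cdot\|_{\mathcal G}$.
\end{lemma}
\begin{proof}
Take nets of size at most $2^j$ for $j=0,1,\dots$, ending with the full finite set of vectors $\delta_x$. Join each point of a net to a nearest point of the preceding one. This gives a decomposition $\delta_x=\sum_j\phi_j(x)$, where $\phi_j$ takes at most $2^j$ values, each of norm at most $C2^{-j/(2d)}$.

By Maurey's sampling argument, the average of $\phi_j$ over $s_j$ independent draws from $Q$ has mean square distance at most $C2^{-j/d}/s_j$ from $\int\phi_j\,dQ$. Fix a draw that does at least this well. With $i=j-\log_2n$ and $R=C\theta^{-2}$, we choose
$$
s_j=\lfloor Rn2^{-i}\rfloor\quad(i\leq0),\qquad s_j=\lfloor Rn2^{-i/(2d)}\rfloor\quad(i>0),
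$$
and use the zero vector if $s_j=0$. The error at level $j$ is $O(R^{-1/2}n^{-\gamma}2^{-|i|/(4d)})$, so the total error is at most $\theta n^{-\gamma}$.

The average at level $j$ involves at most $r=\min\{n,s_j,2^j\}$ distinct values. There are at most $\binom{2^j}r\binom{s_j+r}r$ such averages. The logarithm of this number is
$$
O\bigl(n\min\{1,2^i,R2^{-i/(2d)}\}\,(|i|+\log R)\bigr),
$$
and these terms sum to $O(n\log^2R)$.
\end{proof}

\section{Main Results}\label{sec:main}
Point sets of low discrepancy are evenly spread, and their error is shared among all halfspaces. Our sets are instead concentrated on lines. This causes large errors on halfspaces whose boundaries nearly contain one of the lines, and very small errors on all others. We choose the lines so that the large errors fall on halfspaces too heavy to affect the depth. The principle is familiar from limited-data tomography, where a singularity is visible only to the hyperplanes tangent to it \cite{Quinto}.

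\subsection{Smooth Distributions}
In this subsection, constants may depend on $P$, $\alpha$, and the exponent $s$. The proof of Theorem \ref{thm:smooth} has three steps: \begin{inparaenum}
\item we approximate $P$ near any point that lies on a suitable line;
\item we determine which points have this property; and
\item we treat the remaining points by a dyadic decomposition.
\end{inparaenum}

Fix $0<\alpha\leq\alpha^*$, and call a halfspace {\em relevant} if $P(H)\leq\alpha$. In the notation of Section \ref{sec:charts}, let $\mathcal A$ be the compact set of unit vectors $a\in\R^{d+1}$ with $P\{\xi:\ip a\xi\geq0\}\leq\alpha$.

\begin{definition}
A point $\xi\in S^d$ is {\em free} if there is an $e\in\R^{d+1}$ such that no $a\in\mathcal A$ is orthogonal to both $\xi$ and $e$. Two measures {\em agree to within $\eps$} if they differ by at most $\eps$ on every relevant halfspace and on the whole space.
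\end{definition}

Geometrically, a point is free if it lies on a line contained in no relevant boundary hyperplane.

\begin{lemma}\label{lem:free}
Every free point has a neighborhood with the following property. For all $K\geq1$ and $s$, each smooth measure supported in the neighborhood agrees to within $O(K^{-s})$ with an atomless measure on $O(K^{d-1})$ lines.
\end{lemma}
\begin{proof}
We may take $\xi$ and $e$ orthonormal. By compactness, $|\ip a\xi|+|\ip ae|\geq2c$ on $\mathcal A$. Use the ball of radius $c$ about $\xi$ in the chart $\xi+\xi^\perp$. If $a\in\mathcal A$ and $a^\perp$ meets this ball, then $|\ip a\xi|\leq c$, so $|\ip ae|\geq c$. If $a^\perp$ misses the ball, the corresponding halfspace contains all of it or none of it. Now apply Lemma \ref{lem:slice} with $h=\lambda=l=1$, taking $y$ to be the coordinate along $e$.
\end{proof}

\begin{corollary}\label{cor:free}
If every point of $S^d$ is free, then $P$ agrees to within $n^{-1+o(1)}$ with the empirical measure of $n$ points.
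\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:free} to the pieces of a finite smooth partition of unity. Then apply Observation \ref{obs:round} with $w=1/n$, and add or delete points to obtain exactly $n$. The total error is $O(K^{-s}+K^{d-1}/n)$. Take $K=n^{1/s}$, where $s$ is arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}, parts (2) and (3)]
By Observations \ref{obs:relevant} and \ref{obs:trivial} and Corollary \ref{cor:free}, it suffices to show that every point is free.

For (3), let $o$ be a median and take $e=(1,o)$. A halfspace with $o$ on its boundary has mass at least $\alpha^*>\alpha$, so no $a\in\mathcal A$ is orthogonal to $e$.

For (2), let $\alpha=\alpha^*$. The masses associated with $a$ and $-a$ sum to $1$. Hence the circle of unit vectors orthogonal to $\xi$ contains an $a_0$ of mass $1/2$. Take $e=\xi\times a_0$. The only unit vectors orthogonal to $\xi$ and $e$ are $\pm a_0$, and neither is in $\mathcal A$.
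\end{proof}

For part (1), let $P$ be nondegenerate with median $0$, and let $\alpha=\alpha^*$. A relevant halfspace $H_{u,t}$ has $t\geq0$, because the density is positive. The marginal densities are uniformly bounded, so $\alpha^*\geq g_0(u)-Ct$. The Hessian condition now gives
\begin{equation}\label{eq:growth}
t\geq c_0\dist(u,U)^2\qquad\text{for every relevant }H_{u,t}.
\end{equation}
For $0\leq i\leq k$, let $v_i\in W$ be the vector with $\ip{u_j}{v_i}=1$ for all $j\neq i$.

\begin{lemma}\label{lem:which}
The ray through $(x_0,x)$ is free unless $x$ is a nonzero vector in $W^\perp$.
\end{lemma}
\begin{proof}
If $x=0$, then Inequality (\ref{eq:growth}) shows that the vectors of $\mathcal A$ orthogonal to $(x_0,x)$ are the $(0,u_j)$. Choose $e$ orthogonal to none of them.

If $x\notin W^\perp$, choose $i$ with $\ip{u_i}x\neq0$. We claim that $e=(1,-\kappa v_i)$ works for small $\kappa>0$. If not, then along a sequence $\kappa\to0$ there are relevant halfspaces with $\ip ux=tx_0$ and $t+\kappa\ip u{v_i}=0$. Then $t\to0$, and by Inequality (\ref{eq:growth}) we may assume $u\to u_j$. In the limit $\ip{u_j}x=0$, so $j\neq i$. But then $\ip u{v_i}\to1$, which contradicts $t\geq0$.
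\end{proof}

When $k=d$, Corollary \ref{cor:free} already completes the proof, with equal weights. When $k<d$, we must handle the points near $W^\perp$. At distance $h$ from $W^\perp$, our construction uses about $h^{-k}$ lines. This is affordable because the mass there is only about $h^k$.

\begin{proposition}\label{prop:dyadic}
Let $b\in W^\perp$ be a unit vector. The ray through $(x_0,b)$ has a neighborhood with the following property. For $0<\eps<1/2$ and $K=\eps^{-1/s}$, each smooth measure supported in the neighborhood agrees to within $O(\eps\log(1/\eps))$ with a measure on $O(K^{d-1}\eps^{-1}\log(1/\eps))$ points.
\end{proposition}
\begin{proof}
Use the chart consisting of the points $(y,b+w+z)$ with $y\in\R$, $w\in W$, and $z\in W^\perp\cap b^\perp$. The neighborhood is given by $|y-x_0|,|w|,|z|<1$. In these coordinates, $H_{u,t}$ is
$$
\ip uw-ty+\ip u{b+z}\geq0.
$$

We first slice in $z$. By Inequality (\ref{eq:growth}), a relevant halfspace either has $t\geq c_0/4$, or its normal has a component of length at least $1/2$ in $W$. Thus Lemma \ref{lem:slice} applies with $h=\lambda=1$ and with $(y,w)$ as the retained variables. At a cost of $O(\eps)$, we obtain $O(K^{d-k-1})$ slices on which $z$ is constant. Each carries $K^{-(d-k-1)}$ times a density with uniformly bounded derivatives of every order. It therefore suffices to approximate one such density to within $O(\eps\log(1/\eps))$ using $O(K^k\eps^{-1}\log(1/\eps))$ points.

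Since $U$ positively spans $W$, we have $\max_i\ip{u_i}w\geq c|w|$. Multiply a dyadic partition of unity in $|w|$ by a finite partition of unity in $w/|w|$. For each dyadic $h\leq1$, this gives $O(1)$ pieces, each supported in a convex set
$$
\Omega=\{(y,w):|y|\leq C,\ |w|\leq2h,\ \ip{u_i}w\geq c_1h\}
$$
for some $i$. Each derivative in $w$ costs a factor $O(1/h)$, and each derivative in $y$ costs $O(1)$. We discard the pieces with $h^k<\eps$, whose total mass is $O(\eps)$.

We claim that, for a small constant $\kappa>0$, every relevant halfspace whose boundary meets $\Omega$ satisfies
\begin{equation}\label{eq:transversal}
t+\kappa h^2\ip u{v_i}\geq\kappa h^2/2.
\end{equation}
This is clear if $t\geq(|v_i|+1)\kappa h^2$. Otherwise, Inequality (\ref{eq:growth}) gives $|u-u_j|=O(\sqrt\kappa h)$ for some $j$. At a boundary point in $\Omega$,
$$
\ip{u_j}w=\ip{u_j}{b+w+z}=ty+O(\sqrt\kappa h)=O(\sqrt\kappa h).
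$$
For small $\kappa$, this forces $j\neq i$. Hence $\ip u{v_i}\geq1/2$, which proves the claim.

Now substitute $w=\tilde w-\kappa h^2yv_i$. In the coordinates $(\tilde w,y)$, the piece is supported in $|\tilde w|\leq Ch$ and obeys the same derivative bounds. The coefficient of $y$ in the halfspace is the negative of the left side of Inequality (\ref{eq:transversal}). We may thus apply Lemma \ref{lem:slice}, slicing in $\tilde w$, with $p=k$, $l=1$, and $\lambda=h^{-2}$. The piece agrees to within $O(\eps)$ with a measure of mass $O(h^k)$ on $N=O((K/h)^k)$ lines. By Observation \ref{obs:round}, atoms of mass $\eps/N$ reproduce this measure to within $\eps$, and their number is
$$
O(h^kN/\eps)=O(K^k/\eps).
$$
Finally, sum over the $O(\log(1/\eps))$ pieces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}, part (1)]
Let $P$ be nondegenerate. By Lemma \ref{lem:which}, finitely many of the neighborhoods from Lemma \ref{lem:free} and Proposition \ref{prop:dyadic} cover $S^d$. Split $P$ by a subordinate partition of unity, and let $K=\eps^{-1/s}$. On the pieces covered by Lemma \ref{lem:free}, use Observation \ref{obs:round} with atoms of mass $\eps/K^{d-1}$. After normalizing the total mass, we have a probability measure on $O(\eps^{-1-(d-1)/s}\log(1/\eps))$ points that agrees with $P$ to within $O(\eps\log(1/\eps))$. Since $s$ is arbitrary, Observation \ref{obs:relevant} gives $E_n(P)\leq n^{-1+o(1)}$. Observation \ref{obs:trivial} and Proposition \ref{prop:generic} give the remaining claims.
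\end{proof}

\subsection{Arbitrary Distributions}
In this subsection, constants depend only on $d$. We construct measures whose depth jumps across many hyperplanes, show that any approximation must reproduce the masses below these hyperplanes, and then count.

Write points as $(x,y)\in\R^{d-1}\times\R$. Let $\Delta\subset\R^{d-1}$ be a simplex of volume $1$, with centroid $0$ and vertices $p_1,\dots,p_d$. For $\eta\in\R^d$, let $G_\eta$ be the open halfspace below the hyperplane through the points $(p_j,\eta_j)$. For a large integer $m$, set
$$
L=6d,\qquad\delta=4e^{L+1}/m,\qquad y_i=\log(i/m),\qquad I=\{i\geq1:-L-1\leq y_i\leq2\}.
$$
Then $y_{i+1}-y_i\leq\delta/4$ for $i\in I$. Let $M_0$ consist of Lebesgue measure on $\Delta\times[-L,2]$, together with an atom of mass $\delta-(y_{i+1}-y_i)/d$ at each $(p_j,y_i)$ with $i\in I$. Note that $\|M_0\|=O(1)$.

Suppose that $\eta\in[-L,2]^d$ and $y_{i_j-1}\leq\eta_j<y_{i_j}$, and write $|\bi|=\sum_ji_j$. The part of the prism in $G_\eta$ has volume $L+d^{-1}\sum_j\eta_j$. The masses of the atoms telescope, so
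\begin{equation}\label{eq:additive}
M_0(\overline{G_\eta})=a_0+\delta|\bi|-\frac1d\sum_j(y_{i_j}-\eta_j)\geq a_0+\delta|\bi|-\delta/4,
\end{equation}
where $a_0$ does not depend on $\eta$. For $\bi\in\{m,\dots,2m\}^d$, let $G_\bi=G_{(y_{i_1},\dots,y_{i_d})}$, and let $\mathcal G$ be the family of these halfspaces. Taking a limit in Equation (\ref{eq:additive}) gives $M_0(G_\bi)=a_0+\delta|\bi|$.

Let $B$ be a cube of small side $\beta$ centered at $(0,1/3)$. We choose $\beta$ so that $B$ lies in the prism, and so that every hyperplane of slope at most $\beta$ that meets $B$ has $\eta\in[0,\log2]^d$. Consider a function $0\leq f\leq1$ supported in $B$, regarded as a measure. Take $m=\lfloor cn^\gamma\rfloor$ with $c$ small. Proposition \ref{prop:matousek} then gives a measure $A_f$ on at most $n$ points, of the same mass as $f$, with $\|A_f-f\|_{\mathcal H}\leq\delta/8$. Define the positive measure
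$$
M_f=M_0-f+A_f+(\|M_0\|+1)\sum_j\delta_{(p_j,2)}.
$$
We call the last $d$ atoms {\em anchors}. The mass of $M_f$ is bounded and independent of $f$.

\begin{lemma}\label{lem:rigid}
If $Q$ is a finite measure with $\sup_q|\hd(q;Q)-\hd(q;M_f)|\leq\eps\leq\delta/5$, then $|Q(G)-M_f(G)|\leq\eps$ for every $G\in\mathcal G$.
\end{lemma}
\begin{proof}
Let $G=G_\bi$, $a=M_0(G)$, and $\lambda_j^*=i_j/|\bi|\geq1/(2d)$. If $\bi'\neq\bi$ has positive integer entries and $|\bi'|\leq|\bi|$, then $\sum_ji_j\log(i_j'/i_j)<\sum_j(i_j'-i_j)\leq0$. There are finitely many such $\bi'$. Hence all probability vectors $\lambda$ near $\lambda^*$ satisfy $\lambda_j\geq1/(3d)$ and
\begin{equation}\label{eq:concave}
\sum_j\lambda_jy_{i_j'}>\sum_j\lambda_jy_{i_j}\quad\Longrightarrow\quad|\bi'|\geq|\bi|+1.
\end{equation}
The corresponding points $q(\lambda)=\sum_j\lambda_j(p_j,y_{i_j})$ fill a neighborhood $F$ of $q^*=q(\lambda^*)$ in $\partial G$.

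We claim that $\hd(\cdot;M_f)\geq a+5\delta/8$ on $F$. Let $H$ contain $q(\lambda)$. If $H$ contains an anchor, then $M_f(H)\geq a+1$. Otherwise, $H$ misses the point at height $2$ above $q(\lambda)$, so $H=\overline{G_\eta}$ with all $\eta_j<2$. Since $\sum_j\lambda_j\eta_j\geq\sum_j\lambda_jy_{i_j}\geq0$, we also have $\eta_j\geq-L$. Define $\bi'$ by $y_{i_j'-1}\leq\eta_j<y_{i_j'}$. By (\ref{eq:concave}) and (\ref{eq:additive}), $M_f(H)\geq a+\delta-\delta/4-\delta/8$, as claimed.

For $\tau>0$, the point $q_\tau=q^*-\tau e_d$ lies in $G$, so $\hd(q_\tau;M_f)\leq a+\delta/8$. Choose $H_\tau\ni q_\tau$ with $Q(H_\tau)\leq\hd(q_\tau;Q)+\tau$. For small $\tau$, we have $Q(H_\tau)<a+5\delta/8-\eps$, so $H_\tau$ is disjoint from $F$. Because $H_\tau$ contains $q_\tau$, it must converge to $\overline G$ as $\tau\to0$. Fatou's lemma gives $Q(G)\leq\liminf\hd(q_\tau;Q)$. Also, $\hd(q_\tau;Q)\leq Q(G)$ since $q_\tau\in G$. Thus
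$$
Q(G)=\lim_{\tau\to0}\hd(q_\tau;Q).
$$
The same identity holds with $M_f$ in place of $Q$, and the lemma follows.
\end{proof}

Next, we show that the halfspaces of $\mathcal G$ distinguish many functions $f$.

\begin{lemma}\label{lem:packing}
For each large integer $K$, there are at least $e^{cK^d}$ functions $0\leq f\leq1$ supported in $B$, all with the same integral, any two of which satisfy
$$
\|f-f'\|_{\mathcal G}\geq c_2K^{-(d+1)/2}-CK^{-1/4}/m.
$$
\end{lemma}
\begin{proof}
Choose a closed cube $T$ of side $2\pi$ in the cone $\{(\xi',\xi_d):|\xi'|<\beta\xi_d\}$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)^d$, with $|\varphi|\leq1$, $\int\varphi=0$, and $\hat\varphi\neq0$ on $T$. A multiple of the $y$-derivative of a narrow positive bump will do. Divide $B$ into $K^d$ equal cubes, and let $\varphi_l$ be the copy of $\varphi$ dilated to fit the $l$th cube. For a vector of signs $\sigma$, put $f_\sigma=(1_B+\sum_l\sigma_l\varphi_l)/2$.

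Consider the function $\eta\mapsto\int_{G_\eta}\sum_l\sigma_l\varphi_l$ on $[0,1]^d$. Each first derivative is a signed sum of $O(K^{d-1})$ nonzero terms of size $O(K^{1-d})$, and the second derivatives are $O(K)$. Hoeffding's inequality on a net of mesh $K^{-2}$ shows that, for at least half of all $\sigma$, the gradient is at most $K^{-1/4}$ throughout. Among these, choose greedily $e^{cK^d}$ sign vectors that pairwise differ in at least $K^d/4$ places.

Let $F=f_\sigma-f_{\sigma'}$ for two of them, and let $g(b,r)=\int_{y<\ip bx+r}F$. The Fourier transform of $g$ in $r$ is $\hat F(-sb,s)/(is)$. Therefore
$$
\int_{|b|\leq\beta}\int_\R g^2\,dr\,db\geq c\int_{(K/\beta)T}|\hat F(\xi)|^2\xi_d^{-d-1}\,d\xi\geq cK^{-2d-1}\sum_l(\sigma_l-\sigma_l')^2\geq cK^{-d-1}.
$$
For the middle step, $\hat F(\xi)$ is $(\beta/K)^d\hat\varphi(\beta\xi/K)$ times an exponential sum over the centers of the cubes, and these exponentials are orthogonal on $(K/\beta)T$.

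The function $g$ vanishes unless the hyperplane meets $B$. Hence $\eta\mapsto\int_{G_\eta}F$ has $L^2$ norm at least $cK^{-(d+1)/2}$ on $[0,\log2]^d$. The grid defining $\mathcal G$ has spacing between $1/(2m)$ and $1/m$, so the gradient bound completes the proof.
\end{proof}

We now compare the two counts, as is done in lower bounds for neural networks \cite{Makovoz,SiegelXu}.

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Fix a small $\theta>0$, let $n$ be large, and suppose that $E_n(P)<\theta n^{-\gamma}$ for all $P$. Apply this to $M_f/\|M_f\|$. By Lemma \ref{lem:rigid}, there is a measure $Q_f$ on at most $n$ points, of mass $\|M_f\|$, such that
$$
\|f-(M_0+A_f-Q_f)\|_{\mathcal G}\leq C\theta n^{-\gamma}.
$$
Apply Lemma \ref{lem:entropy} to both $A_f$ and $Q_f$. For any $K$, the functions of Lemma \ref{lem:packing} are then covered by $\exp(Cn\log^2(1/\theta))$ balls of radius $C_1\theta n^{-\gamma}$.

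Let $K$ be the largest integer with $c_2K^{-(d+1)/2}\geq3C_1\theta n^{-\gamma}$. Then $K^d\geq c\theta^{-1/\gamma}n$ and $K^{-1/4}/m=o(n^{-\gamma})$. For large $n$, each ball contains at most one of the functions. Hence $c\theta^{-1/\gamma}\leq C\log^2(1/\theta)$, which is false for small $\theta$.

This proves the lower bound for large $n$, and Observation \ref{obs:trivial} covers the remaining $n$. Finally, $|E_n(P)-E_n(P')|\leq\|P-P'\|_{\mathcal H}$, and finite samples approximate any $P$ in this norm. Restricting to finite data sets therefore does not change the supremum.
\end{proof}

\section{Examples}\label{sec:examples}
For the normal distribution $\alpha^*=1/2$, so every hyperplane bounds a relevant halfspace and no point is free. By affine invariance, we may assume that $P$ is standard. Let $\phi$ and $\bar\Phi$ be the density and upper tail of the univariate standard normal, so that $\hd(q;P)=\bar\Phi(|q|)$. We begin with a nearby distribution to which Theorem \ref{thm:smooth} does apply.

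\begin{example}\label{ex:skew}
For $0<\tau\leq1$, multiply the standard normal density by $1+\tau e^{-|x|^2}p(x)$, where $p(x)=\operatorname{Re}(x_1+ix_2)^3$. Since $p$ is an odd harmonic polynomial, the Funk--Hecke formula shows that $g_0-1/2$ is a nonzero multiple of $p$. As in Proposition \ref{prop:generic}, the resulting distribution is nondegenerate. Its $n$-point depth error is $n^{-1+o(1)}$ in every dimension, however small $\tau$ is.
\end{example}

\subsection{The Normal Distribution in Dimension at Least Four}
Suppose that $Q$ is a probability measure on at most $n$ points, with depth error $\eps$. We may assume that $\eps$ is small. Set $D(u,t)=Q(H_{u,t})-\bar\Phi(t)$. The depth gives a strong lower bound on $D$, but only a weak upper bound.

\begin{lemma}\label{lem:onesided}
There is an $R$ with $1\leq R\leq C\sqrt{\log(1/\eps)}$ such that $Q(|x|\geq R)=O(\eps)$ and
$$
-\eps\leq D(u,t)\leq CR\sqrt\eps\,(1+t^{-1/2})\qquad\text{for all }u\text{ and all }t>0.
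$$
\end{lemma}
\begin{proof}
The lower bound, which also holds for $t=0$, follows from the depth at $tu$.

Suppose that $s\phi(s)>2\eps$, and let $H$, with inner normal $v$, be a minimizing halfspace for $Q$ whose boundary contains $su$. Then $Q(H)\leq\bar\Phi(s)+\eps$. With $s'=\max\{s\ip uv,0\}$, the lower bound gives $\bar\Phi(s')\leq\bar\Phi(s)+2\eps$, so $s-s'\leq2\eps/\phi(s)$. Hence $s'>0$ and
$$
|u-v|\leq a(s):=2\sqrt{\eps/(s\phi(s))}.
$$

Define $s_0\geq1$ by $s_0\phi(s_0)=16d\eps$, and let $R=2\sqrt d\,s_0$. Since $a(s_0)=1/(2\sqrt d)$, the halfspaces $H$ for $s=s_0$ and $u=\pm e_i$ cover $\{|x|\geq R\}$. Each has $Q$-mass $O(\eps)$.

Let $s_1=(R^2\eps)^{1/3}$. For $s\in[s_1,s_0]$ and $t=s+Ra(s)$, we have $H_{u,t}\subseteq H\cup\{|x|\geq R\}$. Therefore
$$
D(u,t)\leq C\eps+Ra(s)\phi(s)\leq CR\sqrt{\eps/s}.
$$
Here $\min\{t,1\}\leq Cs$, and these values of $t$ cover an interval $[Cs_1,s_0]$. For $t\geq s_0$, the upper bound follows by monotonicity, since $\bar\Phi(s_0)=O(\eps)$. For $t\leq Cs_1$, it follows from $Q(H_{u,t})\leq1-Q(H_{-u,0})\leq1/2+\eps$, which gives $D(u,t)\leq t+\eps$.
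\end{proof}

The lower bound on $D$ says that no slab centered at the origin is much too heavy. We use positive definiteness to show that such slabs cannot often be much too light either, which contradicts the fluctuations caused by the atoms. Third moments are used in a related way in work on Chowla's cosine problem \cite{Roth}.

\begin{proof}[Proof of Theorem \ref{thm:normal}, part (1)]
Set
$$
S=\eps^{-3/(2d+3)},\qquad\rho=\eps S^{d/3}=\sqrt{\eps/S},\qquad T=S/\rho.
$$
Let $0\leq b\leq1$ be a smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$
\chi(t)=\int e^{it\xi}\phi(\xi)\bigl(1-b(\xi/\rho)\bigr)\,d\xi=e^{-t^2/2}-\rho\,k(\rho t).
$$
The even function $k(t)=\int e^{it\xi}\phi(\rho\xi)b(\xi)\,d\xi$ is bounded in the Schwartz class, uniformly in $\rho$. For $\theta\in\R^d$, let $F(\theta)=\int\chi(\ip x\theta)\,dQ(x)$. The same integral against $P$ equals
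$$
\int e^{-\xi^2|\theta|^2/2}\phi(\xi)\bigl(1-b(\xi/\rho)\bigr)\,d\xi\leq C|\theta|^{-1}e^{-\rho^2|\theta|^2/2}.
$$
For every even Schwartz function $h$,
$$
\int h(\ip xu)\,d(Q-P)=\int_0^\infty h'(t)\bigl(D(u,t)+D(-u,t)\bigr)\,dt.
$$
We apply the lower bound of Lemma \ref{lem:onesided} to the decreasing function $e^{-|\theta|^2t^2/2}$, and both bounds to $\rho k(\rho|\theta|t)$. This gives
$$
F(\theta)\leq C|\theta|^{-1}e^{-\rho^2|\theta|^2/2}+2\eps+C\rho R\sqrt\eps\bigl(1+\sqrt{\rho|\theta|}\bigr).
$$
Let $\theta$ be normal with mean $0$ and covariance $T^2I$. Since $d\geq4$, the third moment of the first term is $O(T^{-d}\rho^{3-d})=O(\eps^3)$. The third moment of the last term is $O(R^3\eps^3)$. Thus the positive part of $F$ satisfies $\E F_+^3\leq CR^3\eps^3$.

For any points $x_1,\dots,x_r$, we have
$$
\E\prod_j\chi(\ip{x_j}\theta)=\int e^{-T^2|\sum_j\xi_jx_j|^2/2}\prod_j\phi(\xi_j)\bigl(1-b(\xi_j/\rho)\bigr)\,d\xi\geq0.
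$$
Taking $r=3$ gives $\E F^3\geq0$. Hence $\E|F|^3\leq2\E F_+^3$, and so $\E F^2\leq CR^2\eps^2$.

Taking $r=2$ allows us to drop the off-diagonal terms of $\E F^2$. Let $Q=\sum_iw_i\delta_{x_i}$. The atoms with $|x_i|<R$ carry at least half of the mass, and $\chi\geq1/2$ on $[-1,1]$. Therefore
$$
\E F^2\geq\sum_iw_i^2\,\E\chi(\ip{x_i}\theta)^2\geq\frac c{nRT}.
$$
Together, these bounds give $n\geq cR^{-3}\eps^{-2}T^{-1}=cR^{-3}\eps^{-3d/(2d+3)}$. By Observation \ref{obs:trivial}, $R=O(\sqrt{\log n})$, and the result follows.
\end{proof}

\subsection{The Bivariate Normal Distribution}
In the plane, we use $m$ logarithmic spirals in place of lines. Their halfplane error has order $m^{-3/2}$ and oscillates rapidly with the direction. Depth sees only the lower envelope of this oscillation. To leading order, that envelope is smooth and can be canceled.

Let $\mu$ be a rotationally symmetric signed measure with radial distribution $\omega(r)\,dr/r$. Let $\mu^{(m)}$ have the same radial distribution, divided equally among the spirals $r\mapsto re^{i(\log r+2\pi j/m)}$, $1\leq j\leq m$. We index directions by their angles $\theta$. Put
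$$
\psi(x)=x-\lfloor x\rfloor-\tfrac12,\qquad Z(\sigma)=\int_{-\infty}^\infty\psi(\sigma-v^2)\,dv.
$$
Integration by parts shows that the improper integral converges uniformly. Thus $Z$ is continuous and $1$-periodic with mean zero, and $Z^*=\max Z\geq0$.

\begin{lemma}\label{lem:spiral}
Suppose that $s\mapsto\omega(e^s)$ is integrable, has bounded variatio n, and has two bounded derivatives. There is an absolute constant $p_0$ such that, uniformly in $\theta$ and $t>0$,
$$
\mu^{(m)}(H_{\theta,t})=\mu(H_{\theta,t})-\sqrt{2\pi}\,m^{-3/2}\,\omega(\sqrt2\,t)Z(\sigma)+O(m^{-2}),\qquad\sigma=\frac m{2\pi}(\theta-\log t+p_0).
$$
\end{lemma}
\begin{proof}
Let $M=m/(2\pi)$. On the circle of radius $r=t/\cos\beta$, with $0<\beta<\pi/2$, the number of spiral points in $H_{\the ta,t}$ is, for almost every $r$,
$$
2M\beta-\psi(M(\theta-\log r+\beta))+\psi(M(\theta-\log r-\beta)).
$$
With $p(\beta)=\beta+\log\cos\beta$, this gives
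$$
(\mu^{(m)}-\mu)(H_{\theta,t})=-\frac1m\int_{-\pi/2}^{\pi/2}\psi\bigl(M(\theta-\log t+p(\beta))\bigr)\,\omega(t/\cos\beta)\tan\beta\,d\beta.
$$
The function $p$ is strictly concave and has its maximum $p_0$ at $\pi/4$, where $p''=-2$. Substituting $p(\beta)=p_0-v^2$ turns the integral into $\int_\R\psi(\sigma-Mv^2)A(v)\,dv$, where
$$
A(v)=\omega(t/\cos\beta)\frac{2v\tan\beta}{\tan\beta-1},\qquad A(0)=\omega(\sqrt2\,t).
$$
Write $A(v)=A(0)+vA_1(v)$. The supremum and the total variation of $A_1$ are bounded uniformly in $t$. For $|v|\leq1$, this follows from the derivative bounds. For $|v|\geq1$, it follows from the bounded variation of $\omega$, because $\tan\beta/(\tan\beta-1)$ is bounded and monotone on each side. Since $v\psi(\sigma-Mv^2)$ has an antiderivative of size $O(1/M)$, the term $vA_1(v)$ contributes $O(1/M)$. The constant term contributes $A(0)M^{-1/2}Z(\sigma)$.
\end{proof}

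\begin{proof}[Proof of Theorem \ref{thm:normal}, part (2)]
For $P$, we have $\omega(r)=r^2e^{-r^2/2}$, so $\omega(\sqrt2\,t)=h(t):=2t^2e^{-t^2}$. Let $\mu_1$ be the signed measure with planar density
$$
f_1(r)=\frac1\pi\int_r^\infty\frac{h''(s)}{\sqrt{s^2-r^2}}\,ds=\frac1\pi\int_0^\infty h''(r\cosh x)\,dx.
$$
By Abel's inversion formula, its marginal density at $t>0$ is $-h'(t)$. Hence $\mu_1(H_{\theta,t})=h(t)$ for $t\geq0$, and $\mu_1$ has total mass zero.

For $j\leq2$, the function $(r\partial_r)^jf_1$ is $O(|\log r|)$ near $0$ and $O(r^8e^{-r^2})$ near infinity. Thus Lemma \ref{lem:spiral} applies to $\mu_1$. Also, $f_1$ is bounded below near $0$ because $h''(0)>0$. For large $m$, it follows that $\mu=P+\sqrt{2\pi}\,m^{-3/2}Z^*\mu_1$ is a probability measure, and
$$
\mu^{(m)}(H_{\theta,t})=\bar\Phi(t)+\sqrt{2\pi}\,m^{-3/2}h(t)\bigl(Z^*-Z(\sigma)\bigr)+O(m^{-2}).
$$

Let $q\neq0$. A halfplane containing $q$ contains some $H_{\theta,|q|}$, so $\hd(q;\mu^{(m)})\geq\bar\Phi(|q|)-O(m^{-2})$. Conversely, let $t=|q|\cos(\pi/m)$. Some $\theta$ within $\pi/m$ of the direction of $q$ has $Z(\sigma)=Z^*$. Then $H_{\theta,t}$ contains $q$ and has mass $\bar\Phi(|q|)+O(m^{-2})$. Since $\mu^{(m)}$ gives no mass to lines, the same estimate holds at $q=0$. So $\mu^{(m)}$ has depth error $O(m^{-2})$.

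It remains to discretize $\mu^{(m)}$, which we do by stratified sampling. Traverse the spirals one after another, and cut $\mu^{(m)}$ into $n$ consecutive pieces of mass $1/n$. Only $O(m)$ pieces leave the annulus $1/n\leq r\leq n$, and inside this annulus a line meets each spiral $O(\log n)$ times. Hence any halfplane splits $O(m\log n)$ pieces.

By the Vapnik--Chervonenkis theorem, we may replace each piece by $n^3$ of its points, equally weighted, at a total cost of $O(1/n)$. Halfplanes cut out only $O(n^8)$ subsets of these points. Now choose one point from each piece, independently and uniformly. By Hoeffding's inequality and a union bound, some outcome $Q$ satisfies $\|Q-\mu^{(m)}\|_{\mathcal H}=O(\sqrt m\,\log n/n)$. Taking $m=\lceil(n/\log n)^{2/5}\rceil$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In the worst case, approximating halfspace depth takes as many points, up to a constant factor, as approximating all halfspaces. For a generic smooth distribution, the optimal exponent is instead $1$ in every dimension, because the unavoidable discrepancy can be placed on halfspaces that depth does not use. The normal distribution has no such hyperplanes to spare, and in dimension at least four it is provably harder to approximate than the arbitrarily small perturbations in Example \ref{ex:skew}.

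We have not determined the exact exponent for the normal distribution. It lies in $[4/5,1]$ for $d=2$, in $[2/3,1]$ for $d=3$, and in $[1/2+1/(2d),\,2/3+1/d]$ for $d\geq4$. We also do not know whether equal weights suffice in part (1) of Theorem \ref{thm:smooth} when $k<d$, or whether part (2) extends to higher dimensions.

\begin{thebibliography}{99}
\bibitem{Alexander} R. Alexander. Geometric methods in the study of irregularities of distribution. {\em Combinatorica}, 10:115--136, 1990.
\bibitem{BCEG} A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. {\em ACM Trans. Algorithms}, 3(2), 2007.
\bibitem{BallPajor} K. Ball and A. Pajor. The entropy of convex bodies with ``few'' extreme points. In {\em Geometry of Banach Spaces}, pages 25--32. Cambridge University Press, 1990.
\bibitem{BeckChen} J. Beck and W. W. L. Chen. Irregularities of point distribution relative to half-planes I. {\em Mathematika}, 40:102--126, 1993.
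\bibitem{BLO} S. Briend, G. Lugosi, and R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657, 2023.
\bibitem{Brunel} V.-E. Brunel. Concentration of the empirical level sets of Tukey's halfspace depth. arXiv:1605.09456, 2016.
\bibitem{BurrFabrizio} M. A. Burr and R. Fabrizio. Error probabilities for halfspace depth. arXiv:1605.04323, 2016.
\bibitem{DonohoGasko} D. L. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. {\em Ann. Statist.}, 20:1803--1827, 1992.
\bibitem{GKLS} A. Griewank, F. Y. Kuo, H. Le\"ovey, and I. H. Sloan. High dimensional integration of kinks and jumps---smoothing by preintegration. {\em J. Comput. Appl. Math.}, 344:259--274, 2018.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\em J. Combin. Theory Ser. A}, 69:217--232, 1995.
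\bibitem{Hodges} J. L. Hodges. A bivariate sign test. {\em Ann. Math. Statist.}, 26:523--527, 1955.
\bibitem{JiaoZhu} X. Jiao and H. Zhu. Barycentric cuts at maximal depth and a five-cut theorem. arXiv:2608.01721, 2026.
\bibitem{Makovoz} Y. Makovoz. Random approximants and neural networks. {\em J. Approx. Theory}, 85:98--109, 1996.
\bibitem{Matousek95} J. Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces. {\em Discrete Comput. Geom.}, 13:593--601, 1995.
\bibitem{MatousekBook} J. Matou\v{s}ek. {\em Geometric Discrepancy}. Springer, 1999.
\bibitem{Montgomery} H. L. Montgomery. {\em Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.
\bibitem{NDM} S. Nagy, R. Dyckerhoff, and P. Mozharovskyi. Uniform convergence rates for the approximated halfspace and projection depth. arXiv:1910.05956, 2019.
\bibitem{NSW} S. Nagy, C. Sch\"utt, and E. M. Werner. Halfspace depth and floating body. {\em Stat. Surv.}, 13:52--118, 2019.
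\bibitem{Quinto} E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. {\em SIAM J. Math. Anal.}, 24:1215--1225, 1993.
\bibitem{Roth} K. F. Roth. On cosine polynomials corresponding to sets of integers. {\em Acta Arith.}, 24:87--98, 1973.
\bibitem{RousseeuwRuts} P. J. Rousseeuw and I. Ruts. The depth function of a population distribution. {\em Metrika}, 49:213--244, 1999.
\bibitem{Rubin} B. Rubin. Inversion and characterization of the hemispherical transform. {\em J. Anal. Math.}, 77:105--128, 1999.
\bibitem{SiegelXu} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. {\em Found. Comput. Math.}, 24:481--537, 2024.
\bibitem{Tukey} J. W. Tukey. Mathematics and the picturing of data. In {\em Proceedings of the International Congress of Mathematicians}, volume 2, pages 523--531, 1975.
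\end{thebibliography}

\end{document}
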